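# A Runge Phenomenon in (De)-regularized Maximum Mean Discrepancy Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of the (de)-regularized Maximum Mean Discrepancy (DrMMD) with parameter $\lambda$ is known to converge up to a barrier $O(\lambda^r)$ if a source condition of order $r$ holds uniformly along its trajectory. We determine limits of this theory for a Gaussian kernel and an isotropic Gaussian target, in every dimension and for every bandwidth. From every non-stationary initial law in a broad smooth class, the witness function reaches its largest possible size, $\lambda^{-1/2+o(1)}$, along a sequence $\lambda\to0$. For Gaussian initial laws in the class, no subsequence is needed. Consequently, (i) the uniform source condition holds only for the trajectory that starts at the target, and (ii) the stability threshold for the step size is $\lambda^{1/2+o(1)}$, whereas existing descent guarantees require $O(\lambda)$ and linearization predicts $1/\log(1/\lambda)$. We also show that (iii) larger steps can make the KL divergence explode in two iterations, and (iv) stable schedules, even adaptive ones, can need $\delta^{-c/r}$ iterations to reach accuracy $\delta$.

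## 1 Introduction

Wasserstein gradient flows generate samples by moving a source distribution towards a target $\pi$. The flow of the Maximum Mean Discrepancy (MMD) is easy to simulate from samples but has weak convergence guarantees (Arbel et al., 2019). The $\chi^2$ flow converges exponentially under a Poincaré inequality (Chewi et al., 2020) but requires a density ratio. Chen et al. (2025) connect the two through DrMMD, whose witness function is a Tikhonov approximation of that ratio.

Their guarantees assume that $d\mu_t/d\pi-1=\mathcal T_\pi^rq_t$ along the trajectory, where $\mathcal T_\pi$ is the kernel integral operator and $\|q_t\|_{L^2(\pi)}$ is bounded independently of $\lambda$. The KL divergence then decays up to $O(\lambda^r)$. An adaptive Euler scheme reaches accuracy $\delta$ in $\tilde O(\delta^{-(r+1)/r})$ iterations, with a step size $\gamma$ much smaller than $\lambda$ until the iterates are close to $\pi$.

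Both restrictions might look like artefacts of the proof. One would expect a smooth flow to preserve a smoothness condition. Moreover, for a Gaussian kernel and target, the scheme linearized at $\pi$ is stable for $\gamma\lesssim1/\log(1/\lambda)$. This raises a question: *can the source condition be imposed on the initial law alone, and can the step size be taken as large as linearization suggests?*

We answer both parts negatively and find the correct exponent for the step size. The obstruction resembles Runge's (1901) phenomenon in polynomial interpolation. The witness is very large in the tails of $\pi$ unless the density ratio has a gap in its spectrum at frequency of order $\sqrt{\log(1/\lambda)}$. The nonlinearity of the flow fills this gap, however smooth the initial law is.

Section 2 fixes the setting. Section 3 relates the size of the witness to a spectral gap, and Section 4 shows that the gap cannot persist. Section 5 treats discrete time. Sections 6 and 7 discuss related work and open problems. Proofs are in Section 8, with auxiliary results in an appendix.

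## 2 Background

### 2.1 Notations

We fix $d\ge1$, $\ell>0$, and
$$\pi=\mathcal N(0,\mathrm I),\qquad k(x,y)=\exp\big(-|x-y|^2/(2\ell^2)\big).$$
Other isotropic Gaussian targets reduce to this one by translation and scaling. Set
$$\beta=(1+4/\ell^2)^{1/4},\qquad q=\frac{\beta^2-1}{\beta^2+1},\qquad\kappa=\log\frac1q,\qquad\nu=\frac1\kappa\log\frac1\lambda ,$$
where $\lambda\in(0,1]$, so that $\lambda=q^\nu$. Constants $C,c>0$ never depend on $\lambda$. For scalars, $X\preccurlyeq Y$ means $X\le e^{o(\nu)}Y$ as $\lambda\to0$, uniformly in the other variables. The closed ball of radius $R$ about the origin is $B_R$.

### 2.2 The Gaussian reproducing kernel Hilbert space

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials. The operator $\mathcal T_\pi$ has orthonormal eigenfunctions $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$ and eigenvalues $\varrho_\alpha$, where (Shi et al., 2009)
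$$e_n(x)=\sqrt{\beta/n!}\;e^{-(\beta^2-1)x^2/4}\,\mathrm{He}_n(\beta x),\qquad\varrho_\alpha=(1-q)^dq^{|\alpha|}.$$
The RKHS $\mathcal H$ has norm $\|\sum u_\alpha e_\alpha\|_{\mathcal H}^2=\sum u_\alpha^2/\varrho_\alpha$. We use two standard facts.

**(F1)** We have $\|u\|_\infty\le\|u\|_{\mathcal H}$, and $\mathcal H$ embeds continuously in every Sobolev space $W^{m,2}(\mathbb R^d)$. In particular, each derivative of $u$ is bounded by $C\|u\|_{\mathcal H}$ and vanishes at infinity.

**(F2)** Cramér's inequality gives $|e_\alpha(x)|\le Ce^{|x|^2/4}$. By the Hermite recurrences, $\partial_ie_\alpha$ is a combination of $e_{\alpha\pm1_i}$ with coefficients $O(\sqrt{1+|\alpha|})$.

Define $\|u\|_\lambda^2=\|u\|_{L^2(\pi)}^2+\lambda\|u\|_{\mathcal H}^2$. From (F2) and Cauchy–Schwarz, for $j\le2$,
$$|\nabla^ju(x)|\le C(1+\nu)^Ce^{|x|^2/4}\|u\|_\lambda,\qquad\|\nabla u\|^2_{L^2(\pi)}\le C(1+\nu)\|u\|_\lambda^2.\tag{1}$$
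We measure the frequencies of a finite signed measure $\sigma$ by the windowed Fourier transform
$$\mathcal S\sigma(\xi)=\int\psi_\xi\,d\sigma,\qquad\psi_\xi(x)=e_{\mathbf 0}(x)e^{i\beta\xi\cdot x}.$$

### 2.3 DrMMD flow and descent

One has $\mathrm{DrMMD}(\mu\|\pi)=(1+\lambda)D_\lambda(\mu)^2$, where
$$D_\lambda(\mu)=\sup_{\|u\|_\lambda\le1}\int u\,d(\mu-\pi)\le\chi^2(\mu\|\pi)^{1/2}.$$
The witness $h\in\mathcal H$ is defined by $\langle h,u\rangle_\lambda=2\int u\,d(\mu-\pi)$ for all $u\in\mathcal H$. With $\sigma=2(\mu-\pi)-h\pi$, it satisfies
$$\|h\|_\lambda=2D_\lambda(\mu),\qquad\|h\|_{\mathcal H}\le4/\lambda,\qquad\lambda h=\int k(\cdot,y)\,d\sigma(y).\tag{2}$$
We absorb the factor $1+\lambda$ into time. The *flow* and the *descent* are then
$$\partial_t\mu_t=\nabla\cdot(\mu_t\nabla h_t),\qquad\mu_{n+1}=(\mathrm I-\gamma_n\nabla h_n)_\#\mu_n .$$
Here $\gamma_n\in(0,2]$, and $h_n$ is the witness of $\mu_n$ with parameter $\lambda_n$. The flow is well posed and does not increase $D_\lambda$ (Chen et al., 2025, Proposition 4.1). We also regard a descent as a right-continuous curve that spends time $\gamma_n$ at $\mu_n$.

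## 3 Small Witness Functions Force a Spectral Gap

By (F1) and (2), $\|h\|_\infty\le2D_\lambda(\mu)\lambda^{-1/2}$. Our first result shows that any polynomial improvement of this bound strongly constrains $\mu$.

**Proposition 1 (Spectral gap).** *Let $\mu$ be a probability measure with $D_\lambda(\mu)\le M$, where $M\ge1$. Suppose that one of the following holds:*

*(a) $\|h\|_\infty\le\lambda^{-1/2+\varepsilon}$, where $\varepsilon>0$;*

*(b) $|h(x)|\le\lambda^{-b_1}$ for $|x|^2\le4b_2\log(1/\lambda)$, where $0<b_1<b_2<1/(\kappa\beta^2)$.*

*There is $c_0\in(0,1)$, depending only on $d,\ell$ and the exponents in (a) or (b), such that for small $\lambda$, uniformly in $\mu$,*
$$|\mathcal S\sigma(\xi)|\le e^{-c_0\nu}\ \text{ if }|\xi|^2\le(1+c_0)\nu,\qquad|\mathcal S(h\pi)(\xi)|\le e^{-c_0|\xi|^2}\ \text{ if }|\xi|^2\ge\nu.\tag{3}$$
*In particular,*
$$|\mathcal S(\mu-\pi)(\xi)|\le e^{-c_0\nu}\quad\text{if }\nu\le|\xi|^2\le(1+c_0)\nu.\tag{4}$$

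The proof is in Section 8.1. No density or regularity is assumed of $\mu$, so the proposition applies along trajectories about which little else is known.

## 4 The Runge Phenomenon Along DrMMD Flow

**Definition 1 (Initial laws).** The class $\mathcal G$ consists of probability measures $f_0\pi$, with $f_0>0$ smooth, for which there are $c_\infty\ge0$ and $b_0>0$ such that $|\partial^\alpha(f_0-c_\infty)(x)|\le C_\alpha e^{-b_0|x|^2}$ for all $\alpha$.

This class contains $\mathcal N(m,\Sigma)$ for $0\prec\Sigma\prec\mathrm I$, positive smooth compactly supported perturbations of $\pi$, and finite mixtures of these. By Mehler's formula, it also contains every law with $f_0>0$ that satisfies the source condition with $r>1/2$.

**Proposition 2 (The gap cannot persist).** *Let $\mu_0\in\mathcal G\setminus\{\pi\}$ and $\varepsilon,b>0$. There are $a>0$ and a sequence $\lambda\to0$ along which the following holds eventually, for each fixed $M\ge1$. Run, up to time $\lambda^a$, either the flow or a descent with*
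$$\lambda_n\in[\lambda,M\lambda],\qquad\gamma_n\le\lambda^b,\qquad\gamma_n\nabla^2h_n\preceq\mathrm I .$$
*If $D_{\lambda_t}(\mu_t)\le M$ throughout, then $\sup_{t\le\lambda^a}\|h_t\|_\infty>\lambda^{-1/2+\varepsilon}$. If $\mu_0$ is Gaussian, this holds for all small $\lambda$.*

The proof, in Section 8.2, shows that a persistent gap would be inherited by the Taylor coefficients in time of the $\chi^2$ flow. An argument modelled on Gauss's lemma for polynomials rules this out. Our main theorem follows.

**Theorem 1 (Maximal growth of the witness).** *For every $\mu_0\in\mathcal G\setminus\{\pi\}$ and $T>0$, the DrMMD flow satisfies*
$$\limsup_{\lambda\to0}\frac{\log\sup_{t\le T}\|h_t\|_\infty}{\log(1/\lambda)}=\frac12 .$$
*If $\mu_0$ is Gaussian, the limit exists.*

By (1), this growth takes place in the tails of $\pi$. It nevertheless rules out the uniform source condition. Write $Q_r(\mu)=\|\mathcal T_\pi^{-r}(d\mu/d\pi-1)\|_{L^2(\pi)}$, with value $+\infty$ when this is undefined.

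**Corollary 1 (The uniform source condition forces stationarity).** *Let $\mu_0\in\mathcal G\setminus\{\pi\}$ and $r,T>0$.*

*(i) For each $\varepsilon>0$, the flow satisfies $\sup_{t\le T}Q_r(\mu_t)\ge\lambda^{-r+\varepsilon}$ along a sequence $\lambda\to0$, and for all small $\lambda$ if $\mu_0$ is Gaussian.*

*(ii) Fix $Z>0$. For the adaptive descent with $\lambda_n=\min\{1,(Z\gamma\chi^2(\mu_n\|\pi))^{1/(r+1)}\}$ and $\gamma_n=(1+\lambda_n)\gamma$, the quantity $\max_{n\le T/\gamma}Q_r(\mu_n)$ is unbounded as $\gamma\to0$.*

Both results are proved in Section 8.3.

**Remark 1 (Consequences for existing guarantees).** The barrier in Chen et al. (2025, Corollary 4.1) contains the factor $\lambda^r\sup_tQ_r(\mu_t)$. By (i), this factor is not $O(\lambda^\varepsilon)$ for any $\varepsilon>0$, whichever $r$ is chosen. By (ii), the hypotheses of their Theorem 5.1 cannot hold with constants independent of $\gamma$. Their Appendix C supports the source condition with a Gaussian approximation of the flow from $\mathcal N(0,\bar\sigma^2/2)$ to $\mathcal N(0,\bar\sigma^2)$. For the true flow in that example, (i) applies for all small $\lambda$.

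## 5 Limits of Time-discretized DrMMD Flow

### 5.1 The step size threshold

**Definition 2 (Stability).** Fix any constant $K\ge1$. A descent is *stable for $N$ steps* if $\chi^2(\mu_n\|\pi)<\infty$ and $D_{\lambda_n}(\mu_n)\le KD_{\lambda_n}(\mu_0)$ for all $n\le N$.

Finiteness of $\chi^2$ is weaker than any source condition. The second requirement says that no iterate is much worse than the initial law for the objective currently in use.

**Theorem 2 (The threshold is $\sqrt\lambda$).** *Consider the descent with constant $\lambda$ and $\gamma$.*

*(i) Suppose $\chi^2(\mu_0\|\pi)\le M^2$. There are $c,C>0$, depending only on $d,\ell,M$, such that if $\gamma\le c\sqrt\lambda\,(1+\nu)^{-C}$, the descent is stable for any number of steps. Moreover,*
$$D_\lambda(\mu_{n+1})^2\le D_\lambda(\mu_n)^2-\frac\gamma2\int|\nabla h_n|^2d\mu_n,\qquad W_2^2(\mu_n,\mu_0)\le2n\gamma M^2 .$$

*(ii) Let $\mu_0\in\mathcal G\setminus\{\pi\}$, $T>0$ and $\gamma=\lambda^b$ with $0<b<1/2$. Along a sequence $\lambda\to0$, the descent is not stable for $\lceil T/\gamma\rceil$ steps. If $\mu_0$ is Gaussian, this holds for all small $\lambda$.*

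The proof is in Section 8.4. Part (i) improves the requirement $\gamma\lesssim\lambda$ that follows from the smoothness bound of Chen et al. (2025, Proposition 4.1). Part (ii) shows that the new exponent is optimal for each non-stationary initial law in $\mathcal G$.

**Remark 2 (The instability is nonlinear).** For the scheme linearized at $\pi$, the second bound in (1) shows that the objective decreases whenever $\gamma\le c/(1+\nu)$. Linearization therefore misses the threshold by a power of $\lambda$.

### 5.2 Explosion in two iterations

The next result makes no stability assumption and shows that the instability is visible in KL divergence and Wasserstein distance. Let $b_*=\min\{1/4,1/(\kappa\beta^2)\}$, which equals $1/4$ for $\ell\le6$.

**Theorem 3 (Explosion).** *Let $\gamma=\lambda^b$ with $0<b<b_*$. Let $\mu_0=(1-w)\pi+w\,\mathcal N(0,s\mathrm I)$, with any $w\in(0,1)$ and with $s>0$ small enough in terms of $b,d,\ell$. There is $c>0$ such that, for all small $\lambda$,*
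$$\mathrm{KL}(\mu_n\|\pi)\ge\tfrac12W_2^2(\mu_n,\pi)\ge\lambda^{-c}\qquad\text{for }2\le n\le\exp(\lambda^{-c}).$$
*The same holds along a sequence $\lambda\to0$ for every $\mu_0\in\mathcal G$ such that $\inf f_0>0$ and $f_0$ is not entire.*

The proof is in Section 8.5. The last case includes every nonzero smooth compactly supported perturbation of $\pi$ with positive density, however small.

### 5.3 A lower bound for adaptive descent

**Theorem 4 (Iteration complexity).** *There are $c,r_0>0$, depending only on $d,\ell$, with the following property. For $0<r\le r_0$ and all small $\delta$, there is $\mu_0=f_0\pi\in\mathcal G$ with*
$$\tfrac12\le f_0\le\tfrac32,\qquad Q_r(\mu_0)\le1,\qquad\|x\cdot\nabla f_0\|_{L^2(\pi)}+\|\Delta f_0\|_{L^2(\pi)}\le1,$$
*such that every descent with $\lambda_n\ge\delta^{c/r^2}$ that is stable for $N\le\delta^{-c/r}$ steps has $\mathrm{KL}(\mu_N\|\pi)>\delta$.*

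The proof is in Section 8.6. Both $\gamma_n$ and $\lambda_n$ may be chosen with full knowledge of $\mu_0$ and of the trajectory. For small $r$, the permitted range includes the values $\lambda_n\gtrsim\delta^{1+1/r}$ used by Chen et al. (2025). Thus the order $1/r$ of their complexity exponent is necessary for stable schedules in this range when regularity is assumed of the initial law.

## 6 Related Work

### 6.1 Gradient flows

The closest work is Chen et al. (2025). Stein et al. (2025) study DrMMD as an MMD-regularized $f$-divergence and prove well-posedness of the associated flows. Source conditions along trajectories also underlie the analyses of regularized Stein variational flow (He et al., 2024) and Sobolev regularized MMD flow (Tian et al., 2026). Those conditions involve other operators, and our results do not cover them. Zhu and Mielke (2024) question whether range conditions of this kind can hold in meaningful gradient systems. Corollary 1 settles the uniform version for Gaussian DrMMD with initial laws in $\mathcal G$.

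In the positive direction, Chizat et al. (2026) propagate Sobolev regularity and obtain local polynomial rates for MMD flows with Riesz kernels on the torus. We know of no earlier sharp step size exponent for DrMMD descent on $\mathbb R^d$.

### 6.2 Approximation with Gaussian kernels

Static analogues of our phenomenon are known. Hermite polynomial expansions can diverge in Gaussian $L^p$ for $p\ne2$ (Pollard, 1948). Gaussian kernel interpolation has a Runge phenomenon (Platte and Driscoll, 2005), and the Gaussian Mercer eigenfunctions are not uniformly sub-Gaussian (Barzilai and Shamir, 2024). Theorem 1 differs in that the dynamics themselves create the badly approximated function, and the growth exponent is exact.

Several of our tools are classical: the Bargmann (1961) transform, polynomial majorants in the spirit of the Markov–Stieltjes inequalities, the Phragmén–Lindelöf argument behind Hardy's (1933) uncertainty principle, and the virial identity for pair interactions. We also use the two-constants theorem, which bounds a subharmonic function by the harmonic-measure average of its boundary bounds (Ransford, 1995).

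## 7 Discussion

For Gaussian kernels and targets, a uniform source condition cannot be propagated along DrMMD flow. The same mechanism fixes the stable step size at $\sqrt\lambda$, up to subpolynomial factors.

Three questions remain open. (i) Corollary 1 refutes a hypothesis, and does not decide whether the continuous flow has a polynomial KL barrier for another reason. (ii) We do not know the behaviour of KL divergence for $b_*\le b\le1/2$, the best constant in Theorem 4, or whether an unstable schedule can beat that theorem. (iii) Our proofs use the Gaussian eigenbasis, and kernels of finite smoothness may behave differently.

## 8 Proofs

### 8.1 Proof of Proposition 1

By rotation invariance, take $\xi=(s,0,\dots,0)$ with $s\ge0$. For a function $v$ on $\mathbb R$, set $v^\sharp(x)=v(x_1)e_0(x_2)\cdots e_0(x_d)$. Let $\hat h_n=\int he_n^\sharp\,d\pi$ and $\hat\sigma_n=\int e_n^\sharp\,d\sigma$. By (2),
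$$\sum_n(1+q^{\nu-n})\hat h_n^2\le4M^2,\qquad\hat\sigma_n=(1-q)^{-d}q^{\nu-n}\hat h_n.\tag{5}$$
The Hermite generating function gives
$$G_w(x):=\sum_ne_n(x)\frac{w^n}{\sqrt{n!}}=\sqrt\beta\,e^{-(\beta^2-1)x^2/4+\beta xw-w^2/2}.$$
For $w=a+ib$, direct computation yields
$$|G_w(x)|=\sqrt\beta\,e^{x^2/4-(\beta x/2-a)^2+|w|^2/2},\qquad\int|G_w^\sharp|\,d\pi\le e^{(qa^2+b^2)/2}.\tag{6}$$
Also $\psi_\xi=\psi^\sharp$, where
$$\psi=e^{-s^2/2}G_{is}=\sum_ni^n\sqrt{p_n(s)}\,e_n,\qquad p_n(s)=e^{-s^2}s^{2n}/n!.\tag{7}$$
None of the exponential rates below depends on $M$.

**Step 1: the coefficients near $n=\nu$ are small.** Let
$$F(w)=\int hG_w^\sharp\,d\pi=\sum_n\hat h_n\frac{w^n}{\sqrt{n!}},\qquad U(\zeta)=\frac1\nu\log|F(\sqrt\nu\zeta)|-\log|\zeta|-\frac12 .$$
The function $U$ is subharmonic on the annulus $1\le|\zeta|\le q^{-1/2}$. There $|\zeta|^{2(n-\nu)}\le1+q^{\nu-n}$, so (5) and Cauchy–Schwarz give $U\le\nu^{-1}\log(2M)$.

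Under (a), (6) gives $U\le-\kappa\varepsilon+(1-q)(\operatorname{Im}\zeta)^2/2$ on the outer circle. Thus $U\le-c$ on a fixed boundary arc.

Under (b), take $b_3\in(b_1,b_2)$ and a short arc of the inner circle on which $\operatorname{Re}\zeta$ is close to $\beta\sqrt{\kappa b_3}<1$. Put $x_\zeta=(2\sqrt\nu\operatorname{Re}\zeta/\beta,0,\dots,0)$. By (6),
$$|F(\sqrt\nu\zeta)|\le Ce^{\nu/2}\int|h(x)|e^{-|x|^2/4}e^{-\beta^2|x-x_\zeta|^2/4}\,dx .$$
Within a small multiple of $\sqrt\nu$ of $x_\zeta$, (b) gives $|h|e^{-|x|^2/4}\le e^{-c\nu}$. The rest of the integral is exponentially small by Cauchy–Schwarz and $\|h\|_{L^2(\pi)}\le2M$. Again $U\le-c$ on a fixed arc.

In both cases the two-constants theorem gives $U\le-c_1<0$ on $|\zeta|=q^{-1/4}$. Cauchy's estimate yields
$$|\hat h_n|\le e^{-c_1\nu}q^{(n-\nu)/4}(n!\,e^\nu\nu^{-n})^{1/2}.$$
For $|n-\nu|\le\delta_1\nu$, Stirling's formula gives $\log(n!\,e^\nu\nu^{-n})\le\delta_1^2\nu+O(\log\nu)$. Choose $\delta_1\in(0,1/2)$ small, and use (5) outside this band. For some $c_2>0$,
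$$|\hat\sigma_n|\le Ce^{-c_2\nu}\ \text{ for }n\le(1+\delta_1)\nu,\qquad|\hat h_n|\le Ce^{-c_2n}\ \text{ for }n\ge(1-\delta_1)\nu.\tag{8}$$

**Step 2: the second bound in (3).** By (7), $|\mathcal S(h\pi)(\xi)|\le\sum_n\sqrt{p_n(s)}\,|\hat h_n|$. Let $s^2\ge\nu$. The terms with $n\le(1-\delta_1)s^2$ sum to at most $Ce^{-cs^2}$, by Cauchy–Schwarz and the Poisson lower tail bound. So do the remaining terms, by (8).

**Step 3: the first bound in (3).** The high coefficients of $\sigma$ may be large, so we approximate $\psi$ pointwise by a function of low degree.

Put $\rho_0=\sqrt{\kappa q}/\beta$. Cauchy's estimate for $G_w$ on $|w|=\sqrt\nu$ gives, for $n\le2\nu$,
$$|e_n(x)|\le\sqrt\beta\,2^\nu e^{-(\beta^2-1)x^2/4+\beta|x|\sqrt\nu+\nu/2}.$$
Hence there is $A>\rho_0$ such that $e^{2x^2/A^2}|e_n(x)|\le e^{-\nu}$ for $|x|\ge A\sqrt\nu$ and $n\le2\nu$. With $m=\lfloor\delta_1\nu/4\rfloor$ and $u=x^2/(A^2\nu)$, define the polynomial
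$$\Theta(x)=\sum_{j\le m\rho_0^2/(2A^2)}\binom mju^j(1-u)^{m-j}.$$
It lies in $[0,1]$ for $|x|\le A\sqrt\nu$, and elsewhere $|\Theta|\le(2u)^m\le e^{2x^2/A^2}$. By Hoeffding's inequality, for some $c_3>0$,
$$1-\Theta\le e^{-c_3\nu}\ \text{ if }|x|\le\rho_0\sqrt\nu/2,\qquad\Theta\le e^{-c_3\nu}\ \text{ if }\rho_0\sqrt\nu\le|x|\le A\sqrt\nu .$$

Let $\delta_2=\min\{\delta_1/2,c_3/\kappa\}$ and $s^2\le(1+\delta_2/2)\nu$. Let $\bar\psi$ be the sum in (7) restricted to $n\le(1+\delta_2)\nu$, and set $P=\Theta\bar\psi$. Then $P$ is spanned by the $e_n$ with $n\le(1+\delta_1)\nu$, and $\|P^\sharp\|_{L^2(\pi)}\le2$. By (8), $|\int P^\sharp d\sigma|\le Ce^{-c\nu}$.

The Poisson upper tail bound and (F2) give $|\psi-\bar\psi|\le Ce^{-c\nu}e^{x^2/4}$. Also $|\psi|=e_0\le Ce^{-c\nu}$ for $|x|\ge\rho_0\sqrt\nu/2$. Together with the bounds on $\Theta$, these give on all of $\mathbb R$
$$|\psi-P|\le Ce^{-c\nu}\big(1+e^{x^2/4}\mathbf 1_{|x|\le\rho_0\sqrt\nu}\big)+e^{-c_3\nu}\sum_{n\le(1+\delta_2)\nu}|e_n|.\tag{9}$$

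Since $\mu$ is a probability measure, $|\sigma|\le2\mu+(2+|h|)\pi$. Thus $|\sigma|$ has bounded mass, and $\int v\,d|\sigma|\le C\|v\|_\lambda$ for every nonnegative $v\in\mathcal H$. By (6),
$$e^{x^2/4}\mathbf 1_{|x|\le\rho_0\sqrt\nu}\le C\sum_{a\in\mathbb Z,\ a^2\le\kappa q\nu}e^{-a^2/2}G_a(x).$$
For these $a$ we have $G_a\ge0$ and $\|G_a^\sharp\|_\lambda^2=e^{a^2}+(1-q)^{-d}\lambda e^{a^2/q}\le Ce^{a^2}$. The first term of (9) therefore contributes at most $C\sqrt\nu e^{-c\nu}$ to $\int|\psi-P|^\sharp d|\sigma|$. By Lemma A.1, the second contributes at most $C\nu^Ce^{-c_3\nu}q^{-\delta_2\nu/2}\le C\nu^Ce^{-c_3\nu/2}$.

This proves (3) for small $c_0$. Finally, $2(\mu-\pi)=\sigma+h\pi$ gives (4). ∎

### 8.2 Proof of Proposition 2

Suppose that $\|h_t\|_\infty\le\lambda^{-1/2+\varepsilon}$ up to the time $\tau$ chosen below. Apply Proposition 1(a) with $\varepsilon/2$. Since $\lambda_t\in[\lambda,M\lambda]$, after decreasing $c_0$ we have
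$$|\mathcal S\sigma_t|\le e^{-c_0\nu}\ \text{ on }|\xi|^2\le\nu,\qquad|\mathcal S(h_t\pi)|\le e^{-c_0|\xi|^2}\ \text{ on }|\xi|^2\ge\nu,\tag{10}$$
and all steps are at most $\bar\gamma=e^{-c_0\nu}$.

**Step 1: a reference solution.** Let $\mathcal L=\Delta-x\cdot\nabla$. Along the $\chi^2$ flow, the density ratio formally solves $\partial_tg=\mathcal L(g^2)$. Define its Taylor coefficients by
$$g_0=f_0,\qquad(j+1)g_{j+1}=\mathcal L\Gamma_j,\qquad\Gamma_j=\sum_{i=0}^jg_ig_{j-i}.\tag{11}$$
For $j\ge1$, $g_j$ and all its derivatives are $O(e^{-b_0|x|^2/2})$. Put $\bar g_0=g_0-1$ and $\bar g_j=g_j$ for $j\ge1$, and set
$$\theta_j=\min\Big\{1,\ \liminf_{|\xi|\to\infty}\frac{-\log|\mathcal S(\bar g_j\pi)(\xi)|}{|\xi|^2}\Big\}.$$
Lemma A.4 gives $\inf_j\theta_j=0$. We can therefore choose $a_0>0$ so that $\theta=\min_j(\theta_j+a_0j)$ satisfies $\theta+a_0<c_0$. Let $j_*$ attain this minimum, fix an integer $J\ge\max\{j_*,1/a_0\}$, and put
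$$\tau=e^{-a_0\nu}=\lambda^{a_0/\kappa},\qquad\eta=e^{-\theta\nu},\qquad F_t=\sum_{j\le J}t^jg_j,\qquad\mathcal E_t=\mu_t-F_t\pi .$$
Then $\partial_tF_t=\mathcal L(F_t^2)+O(t^J)$ uniformly in space. Both $\bar\gamma\tau^{-1/2}$ and $\tau^J$ are at most $\tau^{1/2}\eta$. We claim that
$$E(t):=\sup_{|\xi|^2\le\nu}|\mathcal S\mathcal E_t(\xi)|\preccurlyeq\tau^{1/2}\eta\qquad\text{for }t\le\tau.\tag{12}$$
The function $E$ is right-continuous, $E(0)=0$, and (12) implies $E(t)\le\eta/2$. It therefore suffices to prove (12) at a time $t$ under the assumption that $E\le\eta$ on $[0,t)$.

**Step 2: the velocity on a large ball.** For $s<t$, let $v_s=h_s-2(F_s-1)$. On $|\xi|^2\le\nu$, we have $\mathcal S(v_s\pi)=2\mathcal S\mathcal E_s-\mathcal S\sigma_s=O(\eta)$. Outside this ball, use (10) and
$$\tau^j\int_{|\xi|^2\ge\nu}(1+|\xi|)|\mathcal S(\bar g_j\pi)|\,d\xi\preccurlyeq e^{-(a_0j+\theta_j)\nu}\le\eta .$$
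When $\theta_j=0$, this holds because $\mathcal S(\bar g_j\pi)$ is a Schwartz function.

Let $\omega$ be $e_{\mathbf 0}$ times the density of $\pi$, a radial Gaussian. Fourier inversion gives $|\omega v_s|+|\nabla(\omega v_s)|\preccurlyeq\eta$. Define $R\asymp\sqrt\nu$ by $\omega(R)=\tau^{1/2}\eta$. Changing $R$ by $O(1)$ changes Gaussian weights by $e^{o(\nu)}$. Hence, on $B_{R+1}$,
$$|\nabla h_s-2\nabla F_s|\preccurlyeq\eta/\omega,\qquad|\nabla h_s|\preccurlyeq\tau^{-1/2}.\tag{13}$$
A particle thus travels a total distance $\preccurlyeq\tau^{1/2}$ while in $B_{R+1}$. Since $f_0$ is bounded, for $s\le t$ and $\rho\le R+1$,
$$\mu_s(|x|>\rho)\le\mu_0(|x|>\rho-1)\preccurlyeq e^{-\rho^2/2},\qquad\text{so}\qquad\int_{B_{R+1}}e^{|x|^2/2}d\mu_s\preccurlyeq1.\tag{14}$$

**Step 3: the error equation.** Let $\varphi$ be supported in $B_R$, with derivatives up to order two $\preccurlyeq e_{\mathbf 0}$ in absolute value. For $t'\le t$,
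$$\Big|\int\varphi\,d(\mu_{t'}-\mu_0)+\int_0^{t'}\!\!\int\nabla\varphi\cdot\nabla h_s\,d\mu_s\,ds\Big|\preccurlyeq\bar\gamma\tau^{-1/2}.$$
For the flow, the left side is zero. For a descent, each map $\Phi=\mathrm I-\gamma_n\nabla h_n$ is monotone. For a unit vector $v$ and $\rho\ge R+1$, (13) then gives $\Phi(\rho v)\cdot v\ge\Phi((R+1)v)\cdot v>R$. So particles outside $B_{R+1}$ do not contribute. For the others, the Taylor remainders sum to $\preccurlyeq\tau^{-1}\sum\gamma_n^2\le\bar\gamma$. An incomplete last step contributes $\preccurlyeq\bar\gamma\tau^{-1/2}$.

By (13) and (14), replacing $\nabla h_s$ by $2\nabla F_s$ costs $\preccurlyeq\tau\eta$. Subtract the equation for $F_t$, and write $\mathcal K_s\varphi=-2\nabla F_s\cdot\nabla\varphi$. We obtain
$$\Big|\int\varphi\,d\mathcal E_{t'}-\int_0^{t'}\!\!\int\mathcal K_s\varphi\,d\mathcal E_s\,ds\Big|\preccurlyeq\tau^{1/2}\eta.\tag{15}$$

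Let $\chi$ be a smooth cutoff supported in $B_R$ and equal to one on $B_{R-1}$, with derivative bounds independent of $R$. For $|\xi|^2\le\nu$ and $j\le J$, each function $\mathcal K_{s_j}\cdots\mathcal K_{s_1}(\chi\psi_\xi)$ is admissible in (15). Iterating (15) $J$ times gives
$$\Big|\int\chi\psi_\xi\,d\mathcal E_t\Big|\preccurlyeq\tau^{1/2}\eta+\tau^J .$$
By (14), $|\int(1-\chi)\psi_\xi\,d\mathcal E_t|\preccurlyeq\omega(R)=\tau^{1/2}\eta$. This proves (12).

**Step 4: contradiction.** On $|\xi|^2=\nu$, (10) and (12) give
$$\sup_{t\le\tau}\Big|\sum_{j\le J}t^j\mathcal S(\bar g_j\pi)(\xi)\Big|\preccurlyeq\tau^{1/2}\eta .$$
All norms on polynomials of degree at most $J$ are equivalent. After rescaling $t$ by $\tau$, this gives
$$\max_{|\xi|^2=\nu}|\mathcal S(\bar g_{j_*}\pi)(\xi)|\preccurlyeq\tau^{1/2-j_*}\eta=e^{-(\theta_{j_*}+a_0/2)\nu}.\tag{16}$$
Since $\theta_{j_*}<1$, this is false along a sequence of radii attaining the lower limit that defines $\theta_{j_*}$.

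Now let $\mu_0$ be Gaussian. For $j\ge1$, $g_j$ is a polynomial times $f_0^{j+1}$, so $\mathcal S(g_j\pi)$ is a polynomial times a modulated Gaussian. For $j=0$, the transform is a difference of two modulated Gaussians, one decaying strictly faster in every direction. In both cases the maximum in (16) equals $e^{-(\theta_{j_*}+o(1))\nu}$ for all large $\nu$, so no subsequence is needed. ∎

### 8.3 Proofs of Theorem 1 and Corollary 1

Along the flow, $D_\lambda(\mu_t)^2\le\chi^2(\mu_0\|\pi)$. This gives $\|h_t\|_\infty\le C\lambda^{-1/2}$, and Proposition 2 gives the matching lower bound. Theorem 1 follows.

For the corollary, set $m_\alpha=\int e_\alpha\,d(\mu-\pi)$, so that
$$\lambda\|h\|_\infty^2\le\lambda\|h\|_{\mathcal H}^2=\sum_\alpha\frac{4\lambda\varrho_\alpha}{(\varrho_\alpha+\lambda)^2}m_\alpha^2.\tag{17}$$

(i) Splitting the sum at $\varrho_\alpha=\lambda^{1-3\varepsilon'}$ bounds it by $4\lambda^{3\varepsilon'}D_\lambda(\mu)^2+\lambda^{2r(1-3\varepsilon')}Q_r(\mu)^2$. By Proposition 2, the left side of (17) exceeds $\lambda^{2\varepsilon'}$ at some time $t\le T$. Taking $\varepsilon'$ small proves the claim.

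(ii) Suppose $Q_r(\mu_n)\le Q$ for all small $\gamma$ and $n\le T/\gamma$. Then $\chi^2(\mu_n\|\pi)\le Q^2$, and (17) gives $\|h_n\|_{\mathcal H}\le2Q\lambda_n^{\min(r,1/2)-1/2}$.

While $W_1(\mu_n,\mu_0)$ is small, $\chi^2(\mu_n\|\pi)$ is bounded below, because $\mu_0\ne\pi$. Then $\lambda_n\in[\lambda,M\lambda]$ with $\lambda=c\gamma^{1/(r+1)}$ and fixed $c,M$. By Lemma A.2, a step moves the law by at most $C\nu^C\gamma_n$ in $W_1$. By induction, this situation persists up to time $\lambda^a$. Also $\gamma_n\le\lambda$ for small $\gamma$, so $\gamma_n\nabla^2h_n\preceq\mathrm I$. Proposition 2 with $\varepsilon<\min(r,1/2)$ gives a contradiction. ∎

### 8.4 Proof of Theorem 2

(i) Assume inductively that $D_\lambda(\mu_n)\le M$ and $\chi^2(\mu_n\|\pi)<\infty$. If $\|u\|_\lambda\le1$, then (F1) and Lemma A.2 give
$$\|\nabla^2u\|_\infty\le C\lambda^{-1/2},\qquad\int|\nabla u|^2d\mu_n\le L:=C(1+\nu)^C\lambda^{-1/2}.$$
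Let $v^2=\int|\nabla h_n|^2d\mu_n$, so that $v\le2M\sqrt L$. For $\gamma\le c\sqrt\lambda$, Taylor's theorem gives
$$\Big|\int u\,d(\mu_{n+1}-\mu_n)\Big|\le\gamma v\sqrt L+C\lambda^{-1/2}\gamma^2v^2\le2\gamma v\sqrt L .$$
Since $D_\lambda$ is a Hilbert norm of $\mu-\pi$, expanding its square yields
$$D_\lambda(\mu_{n+1})^2-D_\lambda(\mu_n)^2\le\int h_n\,d(\mu_{n+1}-\mu_n)+4L\gamma^2v^2\le-\gamma v^2+(C\lambda^{-1/2}+4L)\gamma^2v^2 .$$
Under the stated condition this is at most $-\gamma v^2/2$. Summing over steps and applying Cauchy–Schwarz gives the bound on $W_2$.

For small $c$, the map $\Phi=\mathrm I-\gamma\nabla h_n$ is a diffeomorphism with $\det\nabla\Phi\ge2^{-d}$. By (2), $|x||\nabla h_n(x)|\le C\lambda^{-1}\int(1+|y|)\,d|\sigma|(y)<\infty$. Hence the ratio of densities $\pi(x)/\pi(\Phi(x))$ is bounded. A change of variables shows that $\chi^2(\mu_{n+1}\|\pi)<\infty$.

(ii) Stability bounds $D_\lambda(\mu_n)$ uniformly. By Lemma A.3, it also gives $\gamma\nabla^2h_n\preceq\mathrm I$ and $\|h_n\|_\infty\le\lambda^{-1/2+(1/2-b)/9}$ for $n<\lceil T/\gamma\rceil$. This contradicts Proposition 2. ∎

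### 8.5 Proof of Theorem 3

Choose $b<b_1<b_2<b_*$ with $8b_2+4d(b_2-b)<2$, and let $c_0$ come from Proposition 1(b).

For the mixture with $s<1$, a Gaussian integral gives $|\mathcal S(\mu_0-\pi)(\xi)|\ge ce^{-\beta^2s|\xi|^2/2}$ for large $\xi$. So (4) fails for all small $\lambda$ if $\beta^2s<c_0$. If $f_0$ is not entire, (4) fails along a sequence, since Gaussian decay of the transform would make $f_0$ entire. In either case there is $x_0$ with
$$|x_0|\le R:=2\sqrt{b_2\log(1/\lambda)},\qquad|h_0(x_0)|>\lambda^{-b_1}.$$

**The first step ejects mass.** Let $\Phi=\mathrm I-\gamma\nabla h_0$. By (1), $|h_0(0)|\preccurlyeq1$, $|\Phi(0)|\le1$, and $\Phi$ has Lipschitz constant $\preccurlyeq\lambda^{b-b_2}$ on $B_{R+1}$. By the mean value theorem, $|\Phi|\succcurlyeq\lambda^{b-b_1}$ somewhere on the segment $[0,x_0]$. The image of this segment therefore contains points $y_1,y_2$ with $|y_1|=\nu$ and $|y_1-y_2|=1$. As $\inf f_0>0$,
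$$\mu_1(y_i+B_{1/4})\succcurlyeq m:=\lambda^{2b_2+d(b_2-b)},\qquad i=1,2.\tag{18}$$
On the other hand, (1) gives $\int|\nabla h_0|^2d\mu_0\preccurlyeq1$. Thus $\mu_1$ has bounded second moment, and Markov's inequality gives $\mu_1(|x|>\nu/4)\preccurlyeq\gamma^2$.

**The second step scatters it.** Let $\varphi$ be convex and $C^1$, zero on $B_Y$, with $|\nabla\varphi(x)|\le2|x|$. Use (2), the bound $\|h\|_\infty\le4/\lambda$, and $\int|\nabla_xk(x,y)|\,d\pi(y)\le Ce^{-c|x|^2}$. For any $\mu$ with finite second moment, symmetrization gives
$$-\int\nabla\varphi\cdot\nabla h\,d\mu=\frac1{\lambda\ell^2}\iint(\nabla\varphi(x)-\nabla\varphi(y))\cdot(x-y)\,k(x,y)\,d\mu\,d\mu+O(\lambda^{-2}e^{-cY^2}).\tag{19}$$
The integrand on the right is nonnegative.

Take $\mu=\mu_1$ and $\varphi(x)=(\nu^2+(|x|-\nu/4)_+^2)^{1/2}-\nu$. This function is 1-Lipschitz, and its Hessian is at least $(c/\nu)\mathrm I$ where $\big||x|-\nu\big|\le2$. By (18) and (19),
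$$\int_{|x|>\nu/4}|\nabla h_1|\,d\mu_1\succcurlyeq m^2/\lambda .$$
Cauchy–Schwarz now gives $\gamma^2\int|\nabla h_1|^2d\mu_1\succcurlyeq m^4/\lambda^2$, which is a negative power of $\lambda$. Hence $\int|x|^2d\mu_2\ge\lambda^{-4c'}$ for some $c'>0$.

**The mass does not return.** Take $\varphi(x)=(|x|-\lambda^{-c'})_+^2$, so that $\int\varphi\,d\mu_2\ge\lambda^{-4c'}/4$. Convexity and (19) give
$$\int\varphi\,d\mu_{n+1}\ge\int\varphi\,d\mu_n-C\lambda^{-2}\exp(-c\lambda^{-2c'}).$$
Thus $\int|x|^2d\mu_n\ge\lambda^{-4c'}/5$ for $2\le n\le\exp(\lambda^{-c'})$, which gives the bound on $W_2$. The inequality $W_2^2(\mu,\pi)\le2\,\mathrm{KL}(\mu\|\pi)$ of Talagrand (1996) completes the proof. ∎

### 8.6 Proof of Theorem 4

Let $c_0$ come from Proposition 1(a) with $\varepsilon=1/36$. Put $\rho=q^{-2r}-1\le Cr$, and define $S$ by $\delta=e^{-5\rho S^2}$. Identify a scalar $s$ with the frequency $(s,0,\dots,0)$, and set
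$$f_0=1+\int_S^\infty e^{-\rho s^2}\operatorname{Im}\psi_s\,ds .$$
The perturbation is odd in $x_1$, so it has mean zero. It and its derivatives have Gaussian decay, with constants that tend to zero as $S\to\infty$. By (7), $\|\mathcal T_\pi^{-r}\psi_s\|_{L^2(\pi)}=Ce^{\rho s^2/2}$. All the stated properties of $\mu_0$ therefore hold for large $S$.

We need two further estimates. First, for $s'\ge S$ and large $S$,
$$|\mathcal S(\mu_0-\pi)(s')|=\frac12\int_S^\infty e^{-\rho s^2}\big(e^{-(s-s')^2/2}-e^{-(s+s')^2/2}\big)ds\ge e^{-2\rho s'^2}.\tag{20}$$
Second, for $z\in[q,1]$ we have $\varrho_\alpha/(\varrho_\alpha+\lambda)\le z^{|\alpha|-\nu}$ and $\sum_np_n(s)z^n=e^{-(1-z)s^2}$. Taking $z$ close to one gives
$$D_\lambda(\mu_0)\le\int_S^\infty\big(z^{-\nu}e^{-(1-z)s^2}\big)^{1/2}ds\le e^{-2c_4S^2}\qquad\text{if }(1+c_0)\nu<S^2,\tag{21}$$
where $c_4>0$ is independent of $r$.

Put $2c_5=\min\{c_4,\kappa/10\}$, and choose $r_0$ so that $\rho\le\min\{c_0/8,c_5/4\}$. Let $\nu_n$ correspond to $\lambda_n$. If the constant $c$ in the theorem is small, its hypotheses imply $N\le e^{c_5S^2}$ and $\nu_n\le c_5S^2/(8\rho)$. We prove by induction that
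$$W_1(\mu_{n+1},\mu_n)\le e^{-2c_5S^2}\qquad\text{for }n<N.\tag{22}$$
Stability and Lemma A.2 bound the left side by $C\gamma_n(1+\nu_n)^CD_{\lambda_n}(\mu_0)$. If $(1+c_0)\nu_n<S^2$, then (21) gives (22).

Otherwise, let $s'=\sqrt{(1+c_0)\nu_n}\ge S$. The induction hypothesis gives $W_1(\mu_n,\mu_0)\le e^{-c_5S^2}$. By (20),
$$|\mathcal S(\mu_n-\pi)(s')|\ge e^{-4\rho\nu_n}-C(1+s')e^{-c_5S^2}\ge\tfrac12e^{-4\rho\nu_n}>e^{-c_0\nu_n}.$$
So (4) fails for $\mu_n$. Proposition 1(a) and Lemma A.3 then force $\gamma_n<\lambda_n^{1/4}$. The step moves the law by at most $\lambda_n^{1/5}\le e^{-\kappa S^2/10}$, which proves (22).

Finally, (20) and (22) give $|\mathcal S(\mu_N-\pi)(S)|\ge\frac12e^{-2\rho S^2}$. Since $|\psi_S|\le\beta^{d/2}$, Pinsker's inequality gives $\mathrm{KL}(\mu_N\|\pi)\ge c'e^{-4\rho S^2}>\delta$. ∎

## Appendix A: Auxiliary Results

**Lemma A.1 (Positive majorants).** *For each $\alpha$ there is $M_\alpha\in\mathcal H$ with $M_\alpha\ge|e_\alpha|$ and $\|M_\alpha\|_\lambda\le C(1+|\alpha|)^C\|e_\alpha\|_\lambda$ for all $\lambda$.*

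*Proof.* In one dimension, we construct $M_n\ge|e_n|$ in the span of $e_0,\dots,e_{n+1}$, with $L^2(\pi)$ norm polynomial in $n$. Tensor products then prove the claim, since raising the degree by $d$ changes eigenvalues by only $q^d$.

Take $M_0=e_0$. For $n\ge1$, let $P=\mathrm{He}_n/\sqrt{n!}$, whose zeros $y_1<\dots<y_n$ lie in $[-2\sqrt n,2\sqrt n]$. Put
$$d_j(y)=|y+in^{-1/2}-y_j|,\qquad V(y)=(n!)^{-1/2}\prod_{j\text{ odd}}d_j(y)^2 .$$
Then $V$ is a polynomial of degree at most $n+1$. For fixed real $y$, the sequence $d_j$ first decreases and then increases, and $\max_jd_j/\min_jd_j\le1+4n$. Hence $\sum_j|\log d_{j+1}-\log d_j|\le2\log(1+4n)$. Pairing consecutive factors gives
$$(1+4n)^{-2}\le\frac{V(y)}{d_*\,|P(y+in^{-1/2})|}\le(1+4n)^2 .$$
Here $d_*=1$ for even $n$, and $d_*=d_n\in[n^{-1/2},|y|+3\sqrt n]$ for odd $n$. Since $|P(y+in^{-1/2})|\ge|P(y)|$, the function $M_n(x)=\sqrt n(1+4n)^2e_0(x)V(\beta x)$ majorizes $|e_n|$.

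The $L^2(\pi)$ norm of $e_0V(\beta\,\cdot)$ equals the standard Gaussian $L^2$ norm of $V$. In the latter norm, on polynomials of degree at most $n$, differentiation has norm at most $\sqrt n$. Translation by $in^{-1/2}$ therefore has norm at most $e$. Multiplication by $y$ has norm at most $2\sqrt{n+1}$. The upper bound on $V$ now gives the required estimate. ∎

**Lemma A.2 (Mean speed).** *For every probability measure $\mu$ and $u\in\mathcal H$,*
$$\int|\nabla u|\,d\mu\le C(1+\nu)^C(1+D_\lambda(\mu))\|u\|_\lambda .$$

*Proof.* Let $R=A_1\sqrt{1+\nu}$. For $z\in\mathbb Z^d$, let $a_z$ be the supremum of $|\nabla u|$ on the unit cube centred at $z$. Sobolev embedding gives $\sum_za_z^2\le C\|u\|_{\mathcal H}^2$. The function $U_1=C\sum_{|z|>R}a_zk(z,\cdot)$ majorizes $|\nabla u|$ outside $B_{R+\sqrt d}$, and Young's inequality gives $\|U_1\|_{\mathcal H}\le C\|u\|_{\mathcal H}$. Since $\|k(z,\cdot)\|_{L^2(\pi)}\le Ce^{-c|z|^2}$, a large $A_1$ ensures $\|U_1\|_{L^2(\pi)}\le C\sqrt\lambda\|u\|_{\mathcal H}$. Thus $\|U_1\|_\lambda\le C\|u\|_\lambda$.

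On $B_{R+\sqrt d}$, by (F2), the modes $|\alpha|>A_2(1+\nu)$ contribute to $|\nabla u|$ at most
$$Ce^{(R+\sqrt d)^2/4}\|u\|_{\mathcal H}\Big(\sum_{|\alpha|>A_2(1+\nu)}|\alpha|\varrho_\alpha\Big)^{1/2}\le C\sqrt\lambda\|u\|_{\mathcal H}$$
if $A_2$ is large. By (F2) and Lemma A.1, the remaining modes have a nonnegative majorant $U_2$ with $\|U_2\|_\lambda\le C(1+\nu)^C\|u\|_\lambda$.

We have shown $|\nabla u|\le U_1+U_2+C\|u\|_\lambda$. The claim follows from $\int U\,d\mu\le(1+D_\lambda(\mu))\|U\|_\lambda$. ∎

**Lemma A.3 (Finite $\chi^2$ excludes folds).** *Consider a descent from $\mu_0\in\mathcal G$. If $\chi^2(\mu_{n+1}\|\pi)<\infty$, then $\gamma_n\nabla^2h_n\preceq\mathrm I$. If also $D_{\lambda_n}(\mu_n)\le M$ and $\gamma_n\ge\lambda_n^{1/2-\varepsilon}$, then $\|h_n\|_\infty\le\lambda_n^{-1/2+\varepsilon/9}$ for $\lambda_n$ small in terms of $M,\varepsilon,d,\ell$.*

*Proof.* Each update map is a bounded Lipschitz perturbation of the identity, hence proper and surjective. By induction, on each compact set, $\mu_n$ dominates a positive multiple of Lebesgue measure.

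Let $\Phi=\mathrm I-\gamma_n\nabla h_n$, and suppose that $\nabla\Phi$ has a negative eigenvalue on some ball. Since $\nabla\Phi$ is symmetric and tends to $\mathrm I$ at infinity, every line through that ball parallel to the first axis contains a zero of $\det\nabla\Phi$, within a fixed bounded set. The determinant is locally Lipschitz, so $\int_E|\det\nabla\Phi|^{-1}dx=\infty$ for some compact $E$. It is also analytic, and hence nonzero almost everywhere. By the area formula, the Lebesgue density $p$ of $\mu_{n+1}$ satisfies
$$\int p^2\,dx\ge c\int_E|\det\nabla\Phi|^{-1}dx=\infty .$$
The density of $\pi$ is bounded, so this contradicts finiteness of $\chi^2$.

For the second claim, drop the index $n$. We have $h(x+v)+h(x-v)-2h(x)\le|v|^2/\gamma$. Applying this at $x$ and at $x+v$ gives
$$\tfrac12\big(h(x+v)+h(x-v)-|v|^2/\gamma\big)\le h(x)\le2h(x+v)-h(x+2v)+|v|^2/\gamma .$$
Average over $v\in B_\rho$ and use (F1) to obtain $\|h\|_\infty\le CM\rho^{-d/2}\lambda^{-1/2}+\rho^2/\gamma$. Take $\rho=\lambda^{-\varepsilon/4}$. ∎

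**Lemma A.4 (Loss of Gaussian frequency decay).** *If $\mu_0\in\mathcal G\setminus\{\pi\}$, the exponents of Section 8.2 satisfy $\inf_j\theta_j=0$.*

*Proof.* Suppose the infimum is positive. By Fourier inversion, each $g_j$ is entire, with $|g_j(z)|\le C_je^{A|z|^2}$ and $A$ independent of $j$. Define the type of an entire function $g$ by
$$\mathfrak t(g)=\inf\Big\{t\ge0:\ \sup_{x,y\in\mathbb R^d}|g(x+iy)|e^{-t|y|^2}<\infty\Big\},$$
and let $\mathfrak t_*=\sup_j\mathfrak t(g_j)$.

*The number $\mathfrak t_*$ is finite.* Let $\phi_0=g_0-c_\infty$ and $\phi_j=g_j$ for $j\ge1$. Consider $\zeta\mapsto\phi_j(x+\zeta y/|y|)$ on the upper half-disc of radius $|x|/2$. It is bounded by $C_je^{-b_0|x|^2/8}$ on the diameter and by $C_je^{3A|x|^2}$ on the arc. The arc has harmonic measure $O(|y|/|x|)$ at $i|y|$. By the two-constants theorem, $|\phi_j(x+iy)|\le C_j$ for $|y|\le c|x|$, with $c$ independent of $j$. For $|y|>c|x|$, use the bound $C_je^{A|z|^2}$.

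*Each $\Gamma_j$ has type at most $\mathfrak t_*$.* Differentiating (11) gives $(1-\mathcal L)\nabla\Gamma_j=-(j+1)\nabla g_{j+1}$. With $X\sim\pi$, the Ornstein–Uhlenbeck resolvent formula reads
$$\nabla\Gamma_j(z)=-(j+1)\int_0^\infty e^{-s}\,\mathbb E\big[\nabla g_{j+1}\big(e^{-s}z+\sqrt{1-e^{-2s}}X\big)\big]ds .$$
By Cauchy's estimate, differentiation does not increase type. The formula therefore extends to complex $z$. The argument of $\nabla g_{j+1}$ has imaginary part of size at most $|\operatorname{Im}z|$, so $\nabla\Gamma_j$ has type at most $\mathfrak t_*$. Since $\Gamma_j$ is bounded on $\mathbb R^d$, integrating from $x$ to $x+iy$ proves the assertion.

*In fact $\mathfrak t_*=0$.* Otherwise choose $j$ and points $z_n=x_n+iy_n$ with $|y_n|\to\infty$ and $|g_j(z_n)|\ge e^{0.9\,\mathfrak t_*|y_n|^2}$. Along a diagonal subsequence, all the limits
$$v_i=\lim_n\frac{\log|g_i(z_n)|}{|y_n|^2}\in[-\infty,\mathfrak t_*]$$
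exist. Take $\epsilon>0$ with $\epsilon j\le0.1\,\mathfrak t_*$, and let $i$ be the smallest maximizer of $v_i-\epsilon i$. Then $v_i\ge0.8\,\mathfrak t_*$. If $m+m'=2i$ and $m\ne m'$, one of these indices is less than $i$, so $v_m+v_{m'}<2v_i$. The term $g_i^2$ thus dominates $\Gamma_{2i}$ along $z_n$. This gives $\mathfrak t(\Gamma_{2i})\ge1.6\,\mathfrak t_*$, a contradiction.

Finally, fix a real unit vector $v$ and consider $\Psi(\zeta)=\phi_0(\zeta v)\phi_0(i\zeta v)$. Since $\mathfrak t(\phi_0)=0$, this function is $O(e^{\epsilon|\zeta|^2})$ for every $\epsilon>0$. It tends to zero along both axes, by the Gaussian decay of $\phi_0$ on $\mathbb R^d$. The Phragmén–Lindelöf principle in each quadrant makes $\Psi$ bounded, so $\Psi\equiv0$. Hence $\phi_0$ vanishes on every line through the origin. Then $f_0$ is constant and $\mu_0=\pi$, contrary to assumption. ∎
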